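# A polynomial time algorithm for economic lot-sizing with constant capacity, piecewise linear concave ordering costs and general convex inventory costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical polynomial algorithms for lot-sizing with constant capacity rely on concave inventory costs. We show that the problem with integer quantities, piecewise linear concave ordering costs and arbitrary *convex* inventory costs, given by an evaluation oracle, can be solved exactly in $O(m^2T^6\log D)$ time. Here $T$ is the number of periods, $m$ is the average number of line segments of an ordering cost function, and $D$ is the total demand. The problem becomes NP-hard if the ordering costs are concave quadratic, and it requires exponentially many oracle calls if the capacity takes two values.

*Keywords:* Economic lot-sizing; Constant capacity; Convex inventory costs; Dynamic programming; Computational complexity

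## 1. Introduction

Economic lot-sizing with constant capacity (ELS-CC) is the basic tractable model of capacitated production planning. Arbitrary capacities make lot-sizing NP-hard [6], but Florian and Klein [5] solve ELS-CC with concave ordering, holding and backlogging costs in $O(T^4)$ time, where $T$ is the number of periods. Van Hoesel and Wagelmans [18] obtain $O(T^3)$ for linear holding costs without backlogging. Ou [13] obtains $O(mT^3)$ for general concave inventory costs and piecewise linear concave ordering costs with $m$ segments on average. Recently, Papadopoulos [14] has reached $O(T^3)$ expected time for general concave costs. Polynomial algorithms also exist for any fixed number of capacity values [10,11].

All of these algorithms use the fact that a concave function is minimized at an extreme point. They extend to inventory costs with breakpoints [10,14,17], but then keep separate states for each breakpoint. A strictly convex function of an integer inventory level has a breakpoint at every integer, so this approach is only pseudo-polynomial, as is the algorithm of Shaw and Wagelmans [15] for general holding costs. Approximation schemes exist for monotone costs [3]. Efficient exact methods for convex inventory costs are known when there are no fixed costs [20], when there is no capacity [16,19], and for a constant-capacity model with non-increasing setup costs [4]. To our knowledge, no polynomial algorithm was known for ELS-CC with arbitrary fixed costs and general convex inventory costs.

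In this paper we combine the ordering costs of [13] with arbitrary convex inventory costs, and prove three results.

1. With integer quantities and an evaluation oracle for the inventory costs, the problem can be solved in $O(m^2T^6\log D)$ time, where $D$ is the total demand (Theorem 1). Inventory bounds and additional uncapacitated suppliers are allowed.
2. If the ordering costs are concave quadratic instead of piecewise linear, the problem is NP-hard, even with quadratic inventory costs (Theorem 2).
3. If the capacity takes two values, in any fixed rational ratio other than one, then $2^{\Omega(T)}$ oracle calls are needed, even with fixed-plus-linear ordering costs (Theorem 3).

Under concave inventory costs, piecewise linear ordering costs and a single capacity value affect only the running time of a polynomial algorithm. Under general convex inventory costs, they decide whether there is one.

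Convex inventory costs are common. Quadratic costs go back to Holt et al. [8]. More importantly, convexity appears as soon as demand is random. If the orders are fixed in advance, which is the static uncertainty strategy of Bookbinder and Tan [2], then the expected value of linear holding and backlogging costs is convex in the cumulative order quantity. Our algorithm solves this capacitated stochastic problem for any joint demand distribution whose expected costs can be evaluated (Corollary 1).

An optimal plan may never reach zero inventory before the last period. We therefore cut plans at the orders that are neither zero nor full. As in the uncapacitated methods [16,19], the level of each resulting block minimizes a convex function of one variable. The difficulty is that this function depends on where the full orders are placed, and there are exponentially many placements. We show that polynomially many suffice for all levels together. The underlying monotonicity property is related to the threshold results for all-or-nothing and batch ordering in stochastic inventory theory [7,9]. Following Ou [13], we join the pieces by range minimum queries (RMQs): after linear-time preprocessing of an array, the minimum of any subarray can be found in $O(1)$ time [1].

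## 2. Model

Period $i=1,\ldots,T$ has an integer demand $d_i\ge0$, and $D=\sum_i d_i\ge 2$. We write $X_i$ for the quantity ordered in period $i$ and $I_i$ for the inventory at its end. A negative inventory is a backlog. The capacity $C$ is a positive integer.

Period $i$ has $m_i\ge1$ suppliers, and $m=\frac1T\sum_i m_i$. Supplier $k$ has a fixed cost $s_{i,k}\ge0$, a unit price $p_{i,k}\ge0$ and a capacity $C_{i,k}\in\{C,+\infty\}$. The ordering cost is $P_i(0)=0$ and

$$P_i(X)=\min\{s_{i,k}+p_{i,k}X \mid 1\le k\le m_i,\ X\le C_{i,k}\}\qquad (X>0),$$

where an empty minimum is $+\infty$. When every $C_{i,k}$ equals $C$, these are the piecewise linear concave ordering costs of [13].

The inventory cost $H_i:\mathbb Z\to\mathbb R_{\ge0}$ is convex, i.e., $H_i(I+1)-H_i(I)$ is nondecreasing in $I$. It is accessed only through its values. An evaluation, an arithmetic operation and a comparison each take one unit of time. The problem is

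$$\begin{aligned}\mathbf P:\quad&\text{minimize}&&\sum_{i=1}^T\big[P_i(X_i)+H_i(I_i)\big]\\ &\text{subject to}&&I_i=I_{i-1}+X_i-d_i\quad(i=1,\ldots,T)\\ &&&I_0=I_T=0\\ &&&0\le X_i\le \max_k C_{i,k},\quad X_i\in\mathbb Z\quad(i=1,\ldots,T).\end{aligned}$$

A feasible solution is called a *plan*. Inventory bounds, random demands and real quantities are treated at the end of Section 4.

We illustrate the algorithm on the following example **E**. Let $T=4$, $C=10$ and $(d_1,\ldots,d_4)=(5,11,4,6)$. In every period, $P_i(X)=20+X$ for $0<X\le10$ and $H_i(I)=I^2$. The unique optimal plan is $X=(7,10,0,9)$, with $I=(2,1,-3,0)$ and cost 100. It has two orders strictly between $0$ and $C$ with no zero inventory between them, so the structure used in [5,13] fails.

## 3. Notation and properties

All intervals in Sections 3 and 4 are sets of integers. Let $Y_t=X_1+\cdots+X_t$, so that every plan has $0=Y_0\le Y_1\le\cdots\le Y_T=D$. Define

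$$G_t(y)=H_t(y-d_1-\cdots-d_t)\quad\text{and}\quad c_t=P_t(C).$$

Each $G_t$ is convex and each $c_t$ is finite. For the dummy period 0 we put $G_0\equiv0$.

Period $t$ is *full* if $X_t=C$, and *fractional* if $X_t\notin\{0,C\}$. Cutting the sequence $0,1,\ldots,T$ just before every fractional period divides it into *blocks*. Thus in a block $[i,j]$, period $i$ is fractional or $i=0$, period $j+1$ is fractional or $j=T$, and each of the periods $i+1,\ldots,j$ orders $0$ or $C$. We call $Y_i$ the *level* of the block, and its set $S\subseteq[i+1,j]$ of full periods its *pattern*.

Apart from the order in period $i$, a block with level $y$ and pattern $S$ costs

$$\phi_{i,j,S}(y)=\sum_{t\in S}c_t+\sum_{t=i}^jG_t\big(y+C\,|S\cap[i+1,t]|\big).$$

This function is convex on $\mathbb Z$. For $0\le i\le j\le T$ and $0\le n\le j-i$, let

$$f_{i,j,n}(y)=\min\{\phi_{i,j,S}(y)\mid S\subseteq[i+1,j],\ |S|=n\},$$

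and let $f_{i,j,n}\equiv+\infty$ for all other $n$. Then $f_{i,i,0}=G_i$, and for $j>i$,

$$f_{i,j,n}(y)=G_j(y+nC)+\min\{f_{i,j-1,n}(y),\ f_{i,j-1,n-1}(y)+c_j\}.\tag{1}$$

These are the cost quantities of [13], except that the starting level is now a variable. They need not be convex in $y$, but their differences are monotone. Define

$$\delta_{i,j,n}(y)=f_{i,j,n}(y)-f_{i,j,n-1}(y)\qquad(0\le n\le j-i+1).$$

In particular, $\delta_{i,j,0}\equiv-\infty$ and $\delta_{i,j,j-i+1}\equiv+\infty$.

**Lemma 1.** *Every $\delta_{i,j,n}$ is nondecreasing in $y$.*

**Proof.** We use induction on $j$. The cases $n=0$ and $n=j-i+1$ are trivial, and they cover $j=i$. Let $1\le n\le j-i$. Then $f_{i,j-1,n-1}$ is finite, and (1) gives

$$\begin{aligned}f_{i,j,n}(y)&=G_j(y+nC)+f_{i,j-1,n-1}(y)+\min\{\delta_{i,j-1,n}(y),\,c_j\},\\ f_{i,j,n-1}(y)&=G_j(y+(n-1)C)+f_{i,j-1,n-1}(y)+\min\{0,\,c_j-\delta_{i,j-1,n-1}(y)\}.\end{aligned}$$

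Subtracting, we get

$$\begin{aligned}\delta_{i,j,n}(y)={}&\big[G_j(y+nC)-G_j(y+(n-1)C)\big]\\&+\min\{\delta_{i,j-1,n}(y),\,c_j\}+\max\{0,\,\delta_{i,j-1,n-1}(y)-c_j\}.\end{aligned}$$

The first term is nondecreasing because $G_j$ is convex. The other two are nondecreasing by induction. □

For $j>i$ and $0\le n\le j-i$, define the *threshold*

$$\theta_{i,j,n}=\min\{y\in[0,D]\mid\delta_{i,j-1,n}(y)\ge c_j\},$$

with value $D+1$ if there is no such $y$. Note that $\theta_{i,j,0}=D+1$ and $\theta_{i,j,j-i}=0$. Let $y\in[0,D]$. By Lemma 1, the minimum in (1) is attained by the second term if $y\ge\theta_{i,j,n}$, and by the first term otherwise. Hence $f_{i,j,n}(y)$ is attained by the pattern defined by $S_{i,i,0}(y)=\emptyset$ and

$$S_{i,j,n}(y)=\begin{cases}S_{i,j-1,n-1}(y)\cup\{j\},&\text{if }y\ge\theta_{i,j,n};\\ S_{i,j-1,n}(y),&\text{if }y<\theta_{i,j,n}.\end{cases}\tag{2}$$

For a fixed $i$, cut $[0,D]$ just before each of the $O(T^2)$ thresholds $\theta_{i,j,n}$. We call the resulting nonempty intervals the *$i$-cells*.

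**Lemma 2.** *On each $i$-cell, every pattern $S_{i,j,n}(y)$ is constant and every $f_{i,j,n}$ is convex. All thresholds and cells can be found in $O(T^4\log D)$ time. Afterwards, $S_{i,j,n}(y)$ and $f_{i,j,n}(y)$ can be computed in $O(T)$ time for any $y\in[0,D]$.*

**Proof.** Each comparison in (2) has the same outcome throughout an $i$-cell. The pattern is therefore a fixed set $S$ on the cell, and there $f_{i,j,n}$ equals the convex function $\phi_{i,j,S}$.

Unwinding (2) and evaluating $\phi_{i,j,S}(y)$ takes $O(T)$ time and uses only thresholds $\theta_{i,j',n'}$ with $j'\le j$. We can thus compute the thresholds in increasing order of $j$. Each is found by binary search, with $O(\log D)$ evaluations of $\delta_{i,j-1,n}$. There are $O(T^3)$ thresholds, and sorting them takes less time than computing them. □

In example **E** we have $\theta_{1,3,1}=11$. The pattern $S_{1,3,1}(y)$ is $\{2\}$ for $y\le10$ and $\{3\}$ for $y\ge11$. The function

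$$f_{1,3,1}(y)=30+(y-5)^2+\min\{(y-6)^2,(y-16)^2\}+(y-10)^2$$

is convex on each side of the threshold, but not across it.

The next property replaces the extreme point property of the concave model.

**Lemma 3.** *Consider the optimal plan for which $(Y_1,\ldots,Y_T)$ is lexicographically smallest. For each fractional period $t$, let $k_t$ be a supplier attaining $P_t(X_t)$. If $[i,j]$ is a block with $n$ full periods, then*

(i) *its cost, apart from the order in period $i$, is $f_{i,j,n}(Y_i)$; and*

(ii) *if $i>0$ and $j<T$, then $Y_i$ is the smallest minimizer of*

$$f_{i,j,n}(y)+(p_{i,k_i}-p_{j+1,k_{j+1}})\,y$$

*over the $i$-cell that contains $Y_i$.*

**Proof.** Let $S=S_{i,j,n}(Y_i)$. Replacing the pattern of the block by $S$ leaves $Y_i$, $Y_j$ and everything outside the block unchanged. This gives a plan in which the block costs $f_{i,j,n}(Y_i)$, the least possible value. So (i) holds, and the new plan is also optimal.

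For (ii), let $\psi(y)=\phi_{i,j,S}(y)+(p_{i,k_i}-p_{j+1,k_{j+1}})y$, which is convex on $\mathbb Z$. In the new plan, add $\varepsilon\in\{-1,1\}$ to $X_i$ and subtract it from $X_{j+1}$. This shifts $Y_i,\ldots,Y_j$ by $\varepsilon$. Both periods are fractional, so both quantities remain nonnegative and within the capacities of their suppliers. The cost increases by at most $\psi(Y_i+\varepsilon)-\psi(Y_i)$. This also holds if an order drops to zero, because fixed costs are nonnegative.

Optimality now gives $\psi(Y_i+1)\ge\psi(Y_i)$. For $\varepsilon=-1$ the shifted plan is lexicographically smaller than the original one, so $\psi(Y_i-1)>\psi(Y_i)$. By convexity, $Y_i$ is the smallest minimizer of $\psi$ on $\mathbb Z$. By Lemma 2, $\psi$ coincides with the function in (ii) on the $i$-cell containing $Y_i$. □

## 4. Algorithm

We first list all blocks that can occur in Lemma 3, and then find the cheapest way to join them.

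Consider a tuple $B=(i,j,n,y,k,k')$ with $0\le i\le j\le T$, $0\le n\le j-i$ and $y\in[0,D]$. Here $k$ is a supplier of period $i$ and $k'$ is a supplier of period $j+1$, with $k=0$ if $i=0$ and $k'=0$ if $j=T$. We call $B$ a *candidate* if the following conditions hold:

- if $i=0$, then $y=0$;
- if $j=T$, then $y+nC=D$;
- if $i>0$ and $j<T$, then $y$ is the smallest minimizer of $f_{i,j,n}(x)+(p_{i,k}-p_{j+1,k'})x$ over some $i$-cell.

Write $y(B)$ for the level of $B$, and let $L_{i,k}$ be the set of candidates with first period $i$ and first supplier $k$. For each choice of $i,j,k,k'$ there are $O(T)$ values of $n$ and $O(T^2)$ cells. Since $\sum_{i,j}m_im_{j+1}\le(mT)^2$, there are $O(m^2T^5)$ candidates.

For a candidate with $j=T$, define $F(B)=f_{i,j,n}(y)$. For a candidate with $j<T$, put $z=y+nC$ and define

$$\begin{aligned}F(B)={}&f_{i,j,n}(y)+s_{j+1,k'}-p_{j+1,k'}\,z\\ &+\min\big\{F(B')+p_{j+1,k'}\,y(B')\ \big|\ B'\in L_{j+1,k'},\ z<y(B')\le z+C_{j+1,k'}\big\}.\end{aligned}\tag{3}$$

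**Lemma 4.** *The optimal value of $\mathbf P$ is $\min\{F(B)\mid B\in L_{0,0}\}$, which is $+\infty$ if $\mathbf P$ is infeasible.*

**Proof.** A finite value $F(B)$ with $B\in L_{0,0}$ comes from a chain of candidates whose intervals partition $[0,T]$. Give each candidate the pattern (2). Between consecutive candidates, order the quantity $y(B')-z$ in period $j+1$. Supplier $k'$ can deliver it, and (3) charges that supplier's cost. The cumulative order starts at $0$ and ends at $D$. We thus obtain a plan of cost at most $F(B)$.

Conversely, the blocks of the plan in Lemma 3, with the suppliers $k_t$, are candidates. They form a chain admitted by (3), and its value is the cost of that plan. □

In example **E**, the optimal chain consists of the blocks $[0,0]$, $[1,3]$ and $[4,4]$, at levels 0, 7 and 26. Its value is $P_1(7)+f_{1,3,1}(7)+P_4(9)=27+44+29=100$.

**Theorem 1.** *Problem $\mathbf P$ can be solved in $O(m^2T^6\log D)$ time. If the $H_i$ are polynomials of fixed degree given by their coefficients, then $O(m^2T^5\log D)$ time suffices.*

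**Proof.** Compute the thresholds and cells by Lemma 2. The smallest minimizer of a convex function on a cell is found by binary search on the sign of its forward difference. This takes $O(\log D)$ evaluations of $O(T)$ time each. So all candidates and their costs are obtained in $O(m^2T^6\log D)$ time.

Next evaluate (3) for $i=T,T-1,\ldots,0$. Once $F$ is known on $L_{i,k}$ with $i\ge1$, record the least value of $F(B)+p_{i,k}y(B)$ for each level occurring in $L_{i,k}$. There are at most $D+1$ distinct levels, so a balanced search tree does this in $O(\log D)$ time per candidate. Store these values in increasing order of level and preprocess the array for RMQ. Each minimum in (3) then takes two binary searches and one RMQ. This stage takes $O(m^2T^5\log D)$ time in total, and a plan is recovered from the minimizers as in Lemma 4.

If the $H_i$ are polynomials of fixed degree, then so is $f_{i,j,n}$ on each $i$-cell. By (1) and (2), all the coefficients can be tabulated in $O(T^5)$ time. Each evaluation in the search for candidates then takes $O(1)$ time. □

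Every cost computed by the algorithm is a sum of $O(T)$ terms of the form $\pm H_t(I)$, $\pm s_{t,k}$ or $\pm p_{t,k}y$. The algorithm is therefore also polynomial in the bit model when the data are rational and the $H_t$ can be evaluated exactly in polynomial time.

**Corollary 1.** *Suppose that all suppliers have capacity $C$, and that integer orders must be fixed before period 1. Let the cumulative demands $\xi_1,\ldots,\xi_T$ have any joint distribution with finite means. Given an evaluation oracle for*

$$G_t(y)=\mathbb E\big[h_t(y-\xi_t)^++b_t(\xi_t-y)^+\big],\qquad h_t,b_t\ge0,$$

*the expected total cost $\sum_t[P_t(X_t)+G_t(Y_t)]$ can be minimized in $O(m^2T^6\log(2TC))$ time.*

**Proof.** Each $G_t$ is convex. Put $d_t=0$ and $H_t=G_t$ for $t\le T$. Add a period $T+1$ with demand $2TC$, no inventory cost and a free uncapacitated supplier. Every choice of $X_1,\ldots,X_T\in[0,C]$ extends uniquely to a plan of the same cost, so Theorem 1 applies. □

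Three further variants reduce to $\mathbf P$.

*Inventory bounds.* To require that $I_t$ lie in an interval $J_t$, add $\Lambda\cdot\operatorname{dist}(I,J_t)$ to $H_t(I)$, where

$$\Lambda=1+\sum_t\Big[\max_k(s_{t,k}+p_{t,k}D)+\max\{G_t(0),G_t(D)\}\Big].$$

Convexity is preserved, and $\Lambda$ exceeds the original cost of every plan. So an optimal plan violates a bound only if all plans do. This covers models without backlogging, and per-period stockout probability constraints in Corollary 1.

*Several suppliers used in one period.* Split period $t$ into $m_t$ periods with one supplier each, and assign the demand and inventory cost to the last of them. The running time is $O((mT)^6\log D)$.

*Real quantities.* Suppose that each $G_t$ is convex on the real line and $L$-Lipschitz between $0$ and $D$, and that all unit prices are at most $L$. Round each $Y_t$ of a real plan down to a multiple of $1/q$, where $q$ is a positive integer. Zero orders remain zero, capacities are respected, and the cost rises by at most $2TL/q$. Measuring quantities in units of $1/q$ with $q=\lceil 2TL/\varepsilon\rceil$ therefore gives additive error at most $\varepsilon$ in $O(m^2T^6\log(qD))$ time.

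## 5. Hardness results

We now show that neither piecewise linearity nor the single finite capacity can be dropped from Theorem 1.

### 5.1. Concave quadratic ordering costs

PRODUCT PARTITION asks, for positive integers $a_1,\ldots,a_N$, whether there are signs $\varepsilon_r\in\{-1,1\}$ with $\prod_ra_r^{\varepsilon_r}=1$. It is NP-hard [12].

**Theorem 2.** *ELS-CC is NP-hard when $H_t(I)=h_tI^2$ and $P_t(X)=p_tX-q_tX^2$, where $h_t,q_t\ge0$ and $P_t$ is nondecreasing on $[0,C]$. This holds for both integer and real quantities.*

**Proof.** Given $a_1,\ldots,a_N$, let $A=\prod_ra_r$, $C=2A^2$ and $T=3N+1$. Put $d_1=d_T=A$ and $d_{3r+1}=C$ for $1\le r<N$. All other demands are zero. Write $(u_r,v_r,w_r)=(I_{3r-2},I_{3r-1},I_{3r})$, and consider

$$\Phi=X_1+X_T+\sum_{r=1}^N\Big[\big(u_r+(a_r-1)v_r+w_r\big)^2+2X_{3r-1}X_{3r}\Big]+\sum_{r=1}^{N-1}(w_r+u_{r+1})^2.$$

The balance equations give $X_{3r-1}=v_r-u_r$, $X_{3r}=w_r-v_r$ and, for $r<N$, $X_{3r+1}-C=u_{r+1}-w_r$. Expanding shows that the $r$th bracket equals

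$$(a_r+1)\big(u_r^2+(a_r-1)v_r^2+w_r^2\big)-a_rX_{3r-1}^2-a_rX_{3r}^2,$$

and that

$$(w_r+u_{r+1})^2=2w_r^2+2u_{r+1}^2+2CX_{3r+1}-X_{3r+1}^2-C^2.$$

Let $\Lambda=2C\max_ra_r$. Then $\Phi+(N-1)C^2+\Lambda\sum_tX_t$ is an objective function of the stated form, with coefficients of polynomial length. Since $\sum_tX_t=D$, it differs from $\Phi$ by a constant. Every term in the definition of $\Phi$ is nonnegative, so it suffices to show that some plan has $\Phi=0$ exactly when the required signs exist.

Suppose that $\Phi=0$. From $X_1=X_T=0$ we get $u_1=-A$ and $w_N=A$. From $X_{3r-1}X_{3r}=0$ we get $v_r=u_r$ or $v_r=w_r$, and hence $w_r=-a_ru_r$ or $w_r=-u_r/a_r$. Also $u_{r+1}=-w_r$. Therefore $A=w_N=A\prod_ra_r^{\varepsilon_r}$ for some signs.

Conversely, given such signs, put $u_1=-A$, $w_r=A\prod_{l\le r}a_l^{\varepsilon_l}$, and $u_{r+1}=-w_r$ for $r<N$. Let $v_r=u_r$ if $\varepsilon_r=1$, and $v_r=w_r$ otherwise. All $-u_r$ and $w_r$ are integers between $1$ and $A^2$. Hence all orders are integers between $0$ and $C$, and $\Phi=0$. □

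### 5.2. Two capacities

With one capacity, two cumulative order curves that start at the same level and use only zero and full orders cannot cross without meeting. With two capacities they can. We use such crossings to let a plan choose between two unrelated convex costs. The next lemma shows that $N$ such choices can create $2^N$ equally good levels.

Fix $N\ge1$. For $0\le r\le N$, let $e_r=(2N+4)^{N-r}$ and $\lambda_r=N+1-r$, and put $E=e_0$. For $\mathbf b\in\{0,1\}^N$, let $z(\mathbf b)=\sum_{r=1}^Nb_re_r$. These $2^N$ distinct integers form a set $Z\subseteq[0,E-1]$. For $1\le r\le N$ and $b\in\{0,1\}$, define

$$g_{r,b}(y)=y^2-\operatorname{dist}\big(y+b\lambda_re_r,\ e_{r-1}\mathbb Z\big)^2+b\lambda_r(\lambda_r+1)e_r^2.\tag{4}$$

**Lemma 5.** *Each $g_{r,b}$ is convex. For all $\mathbf b$ and $y$,*

$$y^2+\sum_{r=1}^Ng_{r,b_r}(y)\ \ge\ \big(y-z(\mathbf b)\big)^2,$$

*and equality holds at $y=z(\mathbf b)$.*

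**Proof.** Let $\tau_z(y)=y^2-(y-z)^2$, which is affine in $y$. Since $\lambda_{r-1}=\lambda_r+1$ and $b^2=b$,

$$\lambda_{r-1}\tau_z(y)-\lambda_r\tau_{z+be_r}(y)=y^2-(y+b\lambda_re_r-z)^2+b\lambda_r(\lambda_r+1)e_r^2.\tag{5}$$

Thus $g_{r,b}$ is the maximum of the affine functions (5) over $z\in e_{r-1}\mathbb Z$, and it is convex.

Put $z_r=\sum_{l=1}^rb_le_l$, which is a multiple of $e_r$. Choosing $z=z_{r-1}$ in the $r$th maximum gives a telescoping sum:

$$\sum_{r=1}^Ng_{r,b_r}(y)\ge\lambda_0\tau_0(y)-\lambda_N\tau_{z_N}(y)=(y-z_N)^2-y^2.$$

For $y=z_N$ we have $0\le y-z_{r-1}<2e_r$, and so

$$0\le y+b_r\lambda_re_r-z_{r-1}\le(N+2)e_r=e_{r-1}/2.$$

Hence $z_{r-1}$ attains the $r$th maximum for every $r$, which gives equality. □

**Theorem 3.** *Fix integers $0<\alpha<\beta$. Consider the variant of $\mathbf P$ with one supplier per period, in which the capacities take two values in the ratio $\alpha:\beta$. Any algorithm that finds an optimal plan with probability at least $1/2$ needs, in the worst case, at least $2^{N-1}-1$ inventory cost evaluations on instances with $T=4N+2$ and $\log D=O(T\log T)$. If the convex inventory costs are given by Boolean circuits, the variant is NP-hard.*

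**Proof.** Let $C_1=\alpha E$, $C_2=\beta E$ and $M=2E^2$. By (4), $|g_{r,b}|\le M$ on $[0,E]$. Define

$$\hat g_{r,b}(y)=\begin{cases}\max\{0,\ g_{r,b}(y)+M(2E-1-2y)\},&\text{if }y\le E;\\ 0,&\text{if }y>E.\end{cases}$$

The first expression is convex and nonnegative, and it vanishes at $E$. It is therefore nonincreasing up to $E$, so $\hat g_{r,b}$ is convex. On $[0,E-1]$ the maximum is attained by its second term.

*The instance.* Let $\chi$ be the indicator function of a set $W\subseteq Z$. Put $K=1+NM(2E-1)$ and $\Lambda=K+1$. The horizon consists of period 1, then $N$ groups of four periods, and then period $T$. The data are as follows.

| Period | Capacity | Demand | Inventory cost | Target interval |
|---|---|---|---|---|
| $1$ | $C_1$ | $0$ | $I^2+1-\chi(I)+2NM\lvert I\rvert$ | $[0,E-1]$ |
| group $r$, first | $C_1$ | $0$ | $\hat g_{r,0}(I)$ | none |
| group $r$, second | $C_2$ | $0$ | $\hat g_{r,1}(I-C_1)$ | $[C_1,C_2+E-1]$ |
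| group $r$, third | $C_2$ | $0$ | $0$ | none |
| group $r$, fourth | $C_1$ | $C_1+C_2$ | $0$ | $[0,E-1]$ |
| $T$ | $C_1$ | $E$ | $0$ | none |

Where a target interval is listed, we add $\Lambda$ times the distance from it to the inventory cost. All inventory costs are nonnegative and convex. For period 1 this holds because $I^2$ has second difference 2, while $-\chi$ has second differences at least $-2$.

Periods 1 and $T$ have ordering cost $\Lambda X$. Every other period has unit price zero and a fixed cost of $\Lambda$ times its capacity.

*The optimal value.* Call a plan *regular* if it meets all targets and every order in a group is zero or at capacity. Every plan pays at least $\Lambda D$ for ordering, and a plan that is not regular costs at least $\Lambda D+\Lambda$ in total.

Suppose that a regular plan enters group $r$ with inventory $y\in[0,E-1]$. The target of the second period forces exactly one order in the first two periods. All orders in the group are multiples of $E$, so the target of the fourth period forces a total order of $C_1+C_2$. The plan thus leaves the group with inventory $y$, and its orders are

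$$(0,C_2,0,C_1)\qquad\text{or}\qquad(C_1,0,C_2,0).$$

Call these choices $b_r=0$ and $b_r=1$, respectively. Since $C_1\ge E$ and $C_2-C_1\ge E$, the inventory cost of the group is $\hat g_{r,b_r}(y)$.

Regular plans therefore correspond exactly to pairs $(y,\mathbf b)$ with $y=I_1\in[0,E-1]$ and $\mathbf b\in\{0,1\}^N$; the last order is $E-y$. The cost of such a plan is

$$\Lambda D+K-\chi(y)+y^2+\sum_{r=1}^Ng_{r,b_r}(y).$$

By Lemma 5, the optimal value is $\Lambda D+K$ if $W=\emptyset$. Otherwise it is $\Lambda D+K-1$, and every optimal plan has $I_1\in W$.

*The lower bounds.* The numbers $D$, $M$ and $\Lambda$ have $O(T\log T)$ bits and do not depend on $W$. Let $W=\{z\}$, with $z$ uniform in $Z$. Only $H_1$ depends on $z$, and the value $H_1(I)$ reveals only whether $I=z$. An algorithm making at most $q$ evaluations thus outputs a plan with $I_1=z$ with probability at most $(q+1)/2^N$. This proves the first claim.

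For the second claim, take a Boolean formula in $N$ variables and let $W=\{z(\mathbf b)\mid\mathbf b\text{ satisfies the formula}\}$. The value $\chi(I)$ can be computed from the digits of $I$ in base $2N+4$. Together with (4), this yields circuits for all $H_t$ on $[-D,D]$ in polynomial time. The optimal value decides whether the formula is satisfiable. □

## 6. Conclusion

Lot-sizing with constant capacity and piecewise linear concave ordering costs remains polynomial when concave inventory costs are replaced by arbitrary convex ones. In contrast to the concave model, this no longer holds with a second capacity value in the oracle model, nor with concave quadratic ordering costs unless P = NP.

Two questions remain open. The first is how far the exponent in Theorem 1 can be lowered. The second is the complexity of the two-capacity problem with fixed-plus-linear ordering costs and explicitly given quadratic inventory costs, which Theorem 3 does not cover.

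## References

[1] M.A. Bender, M. Farach-Colton, The LCA problem revisited, in: LATIN 2000, Lecture Notes in Comput. Sci. 1776, Springer, 2000, pp. 88–94.

[2] J.H. Bookbinder, J.-Y. Tan, Strategies for the probabilistic lot-sizing problem with service-level constraints, Manage. Sci. 34 (1988) 1096–1108.

[3] S. Chubanov, M.Y. Kovalyov, E. Pesch, An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure, Math. Program. 106 (2006) 453–466.

[4] Y. Feng, S. Chen, A. Kumar, B. Lin, Solving single-product economic lot-sizing problem with non-increasing setup cost, constant capacity and convex inventory cost in $O(N\log N)$ time, Comput. Oper. Res. 38 (2011) 717–722.

[5] M. Florian, M. Klein, Deterministic production planning with concave costs and capacity constraints, Manage. Sci. 18 (1971) 12–20.

[6] M. Florian, J.K. Lenstra, A.H.G. Rinnooy Kan, Deterministic production planning: Algorithms and complexity, Manage. Sci. 26 (1980) 669–679.

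[7] G. Gallego, L.B. Toktay, All-or-nothing ordering under a capacity constraint, Oper. Res. 52 (2004) 1001–1002.

[8] C.C. Holt, F. Modigliani, J.F. Muth, H.A. Simon, Planning Production, Inventories, and Work Force, Prentice-Hall, 1960.

[9] W.T. Huh, G. Janakiraman, On optimal policies for inventory systems with batch ordering, Oper. Res. 60 (2012) 797–802.

[10] E. Koca, H. Yaman, M.S. Aktürk, Lot sizing with piecewise concave production costs, INFORMS J. Comput. 26 (2014) 767–779.

[11] E.-M. Mehiri, N. Absi, E. Suzanne, Grid theory and polynomiality in dynamic lot-sizing, arXiv:2610.03559, 2026.

[12] C.T. Ng, M.S. Barketau, T.C.E. Cheng, M.Y. Kovalyov, "Product Partition" and related problems of scheduling and systems reliability: Computational complexity and approximation, European J. Oper. Res. 207 (2010) 601–604.

[13] J. Ou, A polynomial time algorithm to the economic lot sizing problem with constant capacity and piecewise linear concave costs, Oper. Res. Lett. 45 (2017) 493–497.

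[14] K. Papadopoulos, Monge matrix searching for lot sizing with piecewise-concave production costs, arXiv:2610.03277, 2026.

[15] D.X. Shaw, A.P.M. Wagelmans, An algorithm for single-item capacitated economic lot sizing with piecewise linear production costs and general holding costs, Manage. Sci. 44 (1998) 831–838.

[16] C.R. Sox, Dynamic lot sizing with random demand and non-stationary costs, Oper. Res. Lett. 20 (1997) 155–164.

[17] C. Swoveland, A deterministic multi-period production planning model with piecewise concave production and holding-backorder costs, Manage. Sci. 21 (1975) 1007–1013.

[18] C.P.M. van Hoesel, A.P.M. Wagelmans, An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities, Manage. Sci. 42 (1996) 142–150.

[19] V. Vargas, An optimal solution for the stochastic version of the Wagner–Whitin dynamic lot-size model, European J. Oper. Res. 198 (2009) 447–451.

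[20] A.F. Veinott Jr., Production planning with convex costs: A parametric study, Manage. Sci. 10 (1964) 441–460.
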